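\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\re}{Re}

\title{Streaming PCA with a Random Step Size:\\ Optimal Adversarial Regret in Linear Memory}
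\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Oja's algorithm needs no statistical assumption on its input if its step size is drawn at random, once, before the stream begins. On every fixed sequence of $n$ symmetric $d\times d$ matrices of norm at most one, a random complex step size gives expected regret $O(k\sqrt{n\log(ed/k)})$ against the best rank-$k$ projection. This is the minimax rate for $k\le d/2$, and it is attained with $O(dk)$ memory and $2k$ matrix-vector products per round. A random real step size loses a factor $\sqrt{\log n}$. We also prove high-probability and tracking bounds, and obtain regret $O(\sqrt{kn}\log n)$ for kernel PCA with any bounded kernel while storing $O(\sqrt{kn})$ points.
\end{abstract}

\section{Introduction}

Oja's algorithm \cite{oja} is the standard method for principal component analysis (PCA) on a stream. It keeps $k$ vectors, takes one gradient step per observation, and orthonormalizes. Its memory is no larger than its output. This is why Ullah, Mianjy, Marinov and Arora \cite{ullah} chose it for kernel PCA. Running it on $\tilde O(\sqrt n)$ random features, they obtained excess risk $\tilde O(1/\sqrt n)$ for i.i.d.\ data, assuming an eigengap and exponential decay of a fourth-moment spectrum. Their output approaches a projection in the reproducing kernel Hilbert space (RKHS) as $n$ grows. Later work analyzed Nystr\"om approximations for the same problem \cite{sterge20,sterge22}, and the theory of Oja's algorithm on independent data is now well developed, with and without a gap \cite{al-oja,huang,gu}.

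These guarantees depend on a model for the stream. Without a model, the natural measure of performance is regret: how much less variance the algorithm captures than the best subspace in hindsight. Optimal regret is attained by convex methods that maintain a $d\times d$ matrix \cite{wk,nie}, and their kernel version keeps all past points \cite{kw}. The basic question is whether this expense is necessary. \emph{Can one have the regret of the convex methods at the cost of Oja's algorithm?}

Versions of this question have been asked repeatedly. Hazan, Kale and Warmuth \cite{hkw} posed as an open problem whether optimal regret is possible in $O(d^2)$ time per round. Garber, Hazan and Ma \cite{ghm} reduced each round to a leading eigenvector computation, at the price of a factor $\sqrt d$ in the regret. Allen-Zhu and Li \cite{al-ftcl} and Carmon, Duchi, Sidford and Tian \cite{carmon} removed that factor for $k=1$. Their methods keep the running sum of the input and multiply by it $\tilde O(n^{1/4})$ times per round. Garber \cite{garber} asked whether nonconvex gradient ascent, that is, Oja's algorithm, can minimize regret in adversarial settings, and proved that it does in a perturbed spiked model. Price and Xun \cite{price} studied its last iterate on adversarial streams with a large ratio between the top two eigenvalues. To our knowledge, no algorithm with nearly linear memory was known to have regret $\tilde O(\sqrt n)$ on arbitrary streams, even for $k=1$.

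We answer the question affirmatively, for streams fixed in advance (see Table~\ref{tab}). We prove the following.

\begin{table}[t]
\centering\small
\begin{tabular}{||l|c|c|c|c||}
\hline
Algorithm & Reference & Regret & Work per round & Memory\\
\hline\hline
Matrix exponential weights & \cite{wk,nie} & $O(\sqrt{n\log d})$ & eigendecomposition & $O(d^2)$\\ \hline
Perturbed leader & \cite{ghm} & $\tilde O(\sqrt{nd})$ & leading eigenvector & $O(d^2)$\\ \hline
Compressed leader & \cite{al-ftcl} & $\tilde O(\sqrt n)$ & $\tilde O(n^{1/4})$ products with $S_t$ & $O(d^2)$\\ \hline
Rank-one sketch & \cite{carmon} & $O(\sqrt{n\log d})$ & $\tilde O(n^{1/4})$ products with $S_t$ & $O(d^2)$\\ \hline
Oja, complex step & \textbf{Thm.~\ref{thm:main}(a)} & $O(\sqrt{n\log d})$ & 2 products with $A_t$ & $O(d)$\\ \hline
Oja, real step & \textbf{Thm.~\ref{thm:main}(b)} & $O(\sqrt{n\log d\log n})$ & 1 product with $A_t$ & $O(d)$\\ \hline
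\end{tabular}
\caption{Expected regret for $k=1$ on a fixed sequence of symmetric matrices with $\|A_t\|\le1$. Here $S_t=A_1+\dots+A_t$, and a product is a real matrix-vector product.}
\label{tab}
\end{table}

\begin{enumerate}
\item Oja's algorithm with one random complex step size has minimax expected regret for every rank $k\le d/2$. For $k=1$ the leading constant is within $4\%$ of the best possible for any algorithm.
\item The ordinary real algorithm, with one heavy-tailed random step size, has the same regret up to $\sqrt{\log n}$. In contrast, a deterministic step size $\eta$ can suffer regret $n/2-O(1/\eta)$.
\item Polylogarithmically many copies give a bound with high probability. Adding a small amount of noise gives a bound against moving subspaces.
\item For kernel PCA with fixed $k$, we obtain regret $\tilde O(\sqrt n)$ with $O(\sqrt n)$ memory and $\tilde O(\sqrt n)$ amortized time per point. These are the rate and the resources of \cite{ullah}, with no distribution, gap or decay assumed. Every output is an exact projection in the RKHS.
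\end{enumerate}

The proof treats the product of the updates as a polynomial in the step size. Its derivative at zero encodes the offline optimum, its size at the chosen step bounds the gain of the algorithm from below, and complex analysis relates the two. This idea comes from the multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite{sbt} and its half-disc version by Garg, Lee, Song and Srivastava \cite{garg}. There the complex parameter is a variable of integration in a trace inequality. Here it is sampled and used as the step size. Measuring the gain of Oja's algorithm by the growth of its unnormalized iterate is also an existing idea \cite{al-ftcl,price}. The reciprocal of our real step size has a folded arcsine law; Altschuler and Parrilo \cite{ap} use arcsine inverse step sizes to accelerate separable convex optimization.

Section~\ref{sec:setup} defines the problem and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} gives the algorithm, the theorems and the key lemmas. The appendices contain the proofs.

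\section{Problem setup}\label{sec:setup}

Let $A_1,\dots,A_n$ be real symmetric $d\times d$ matrices with operator norm $\|A_t\|\le1$. The sequence is arbitrary, but it does not depend on the random choices of the learner. In other words, the adversary is oblivious. In round $t$ the learner outputs a real rank-$k$ orthogonal projection $\hat P_t$, then sees $A_t$ and gains $\ip{\hat P_t}{A_t}=\tr(\hat P_tA_t)$. Its regret is
\[
\Reg=\Opt-\sum_{t=1}^n\ip{\hat P_t}{A_t},\qquad \Opt=\max_{P}\sum_{t=1}^n\ip{P}{A_t},
\]
where $P$ ranges over rank-$k$ orthogonal projections. PCA is the case $A_t=x_tx_t^\top$ with $\|x_t\|\le1$. The variance minimization problem of \cite{hkw} is the case $k=1$, $A_t\preceq0$.

In kernel PCA, $\kappa$ is a positive definite kernel with $\kappa(x,x)\le1$, and its RKHS $\cH$ has dimension at least $k$. The stream consists of points $x_t$, and $A_t=\phi_t\otimes\phi_t$ with $\phi_t=\kappa(x_t,\cdot)$. We allow outputs of rank at most $k$ here, since enlarging a subspace cannot lower its gain. If the points are i.i.d.\ and $C=\E[\phi_1\otimes\phi_1]$, the excess risk of $\hat P$ is $\max_P\ip PC-\ip{\hat P}C$.

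We count exact arithmetic operations and allow sampling from standard continuous distributions. Diagonalizing a matrix of order $O(k)$ counts as $O(k^3)$ operations.

\section{Mathematical Preliminaries and Notation}\label{sec:prelim}

\paragraph{Frames and volumes.} A \emph{frame} is a real or complex matrix $W$ with $k$ orthonormal columns. For a matrix $X$ with $k$ columns, let $\vol(X)=\det(X^*X)^{1/2}$. If $X$ has full rank, let $\orth(X)=X(X^*X)^{-1/2}$. A uniformly random frame is $\orth(\Xi)$ for a standard Gaussian matrix $\Xi$. Complex Gaussians are always circularly symmetric.

For a $k\times k$ matrix $T$ we have $\vol(XT)=\vol(X)|\det T|$. Also, $\vol(MX)$ is at most $\vol(X)$ times the product of the $k$ largest singular values of $M$. In particular, $|\det U^*X|\le\vol(X)$ for every frame $U$.

\paragraph{Size parameters.} Let $b(A)$ be the sum of the $k$ largest singular values of $A$, and $v(A)$ the sum of their squares. We fix a known $V>0$ and write
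\[
V\ge\sum_tv(A_t),\qquad B=\sum_tb(A_t),\qquad \Lambda=\log\binom dk+2\log(ek).
\]
One may always take $V=kn$, and for PCA one may take $V=n$. Note that $B\le\min\{kn,\sqrt{knV}\}$ and $2\le\Lambda=O(k\log(ed/k))$.

\paragraph{Rounding a complex frame.} Let $W=X+iY$ be a frame. The matrix $\re(WW^*)=XX^\top+YY^\top$ is the average of two rank-$k$ projections. Its eigenvalues therefore lie in $[0,1]$ and sum to $k$. Lay intervals of these lengths end to end on $[0,k)$, draw $u$ uniformly from $[0,1)$, and select the intervals containing $u,u+1,\dots,u+k-1$. Let $\mathrm{Round}(W)$ be the projection onto the $k$ selected eigenvectors. Each eigenvector is selected with probability equal to its eigenvalue, so for real symmetric $A$,
\begin{equation}\label{eq:round}
\E\ip{\mathrm{Round}(W)}{A}=\tr(W^*AW).
\end{equation}
The eigenvectors are obtained from the $2k\times2k$ Gram matrix of $(X,Y)$. For real $W$, $\mathrm{Round}(W)=WW^\top$.

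\section{Main Results}\label{sec:main}

\begin{definition}[Step-size laws]
Let $\eta>0$. Under the \emph{complex law}, $z=\eta e^{i\varphi}$, where $\varphi$ has density $\frac2\pi\cos^2\varphi$ on $(-\frac\pi2,\frac\pi2)$. Under the \emph{real law}, $z=\eta/\cos\varphi$, where $\varphi$ is uniform on that interval.
\end{definition}

\begin{algorithm}[h]
\caption{Oja's algorithm with a random step size}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $z$ from the complex law or the real law.
\STATE Independently draw a uniformly random $d\times k$ frame $W_1$, complex or real accordingly.
\FOR{$t=1,\dots,n$}
\STATE Output $\hat P_t=\mathrm{Round}(W_t)$.
\STATE $W_{t+1}\gets\orth(W_t+zA_tW_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The matrices $I+zA_t$ are invertible for all but finitely many $z$, so Algorithm~\ref{alg} is almost surely well defined. It stores $O(dk)$ numbers, accesses $A_t$ only through $A_tW_t$, and uses $O(dk^2)$ further operations per round.

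\begin{theorem}[Main Theorem]\label{thm:main}
For every sequence $A_1,\dots,A_n$, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item[(a).] With the complex law and $\eta=\sqrt{3\Lambda/(4V)}$,
\[\E\,\Reg\le\frac{8}{\pi\sqrt3}\sqrt{\Lambda V}<1.48\sqrt{\Lambda V}.\]
\item[(b).] With the real law and $\eta=\sqrt{\Lambda/(4V\log 2n)}$,
\[\E\,\Reg\le1.3\sqrt{\Lambda V\log 2n}+2k.\]
\end{enumerate}
\end{theorem}

With $V=kn$, part (a) gives $O(k\sqrt{n\log(ed/k)})$. For $k\le d/2$ and large $n$, this matches the lower bound of \cite{nie}, which holds for algorithms with unlimited resources. For $k=1$, diagonal matrices already force regret $(1-o(1))\sqrt{2n\log d}$ as $n$ and then $d$ tend to infinity \cite{cbl}. The constant in (a) is less than $1.04\sqrt2$. For rank-one inputs, part (a) gives $O(\sqrt{kn\log(ed/k)})$, which is within $\sqrt{\log(ed/k)}$ of the minimax rate $\sqrt{kn}$ \cite{nie}.

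A random initial frame alone is not enough. The step size has to be random as well.

\begin{prop}[Deterministic step sizes]\label{prop:fixed}
Let $d=2$, $k=1$ and $\eta\in(0,1]$. There is a PCA stream on which Oja's algorithm with $z=\eta$ has regret at least $n/2-20/\eta$ from every initial vector.
\end{prop}

Regret can be negative, so a bound on its mean does not control a typical run. The next theorem does.

\begin{theorem}[High probability]\label{thm:hp}
Suppose $b(A_t)\le\beta$ for all $t$, and let $\delta\in(0,1)$. An algorithm that runs $N=O(\log^2(2kn)\log(2/\delta))$ copies of the complex Oja iteration achieves, with probability at least $1-\delta$,
\[\Reg\le8\sqrt{\Lambda V}+O\big(\beta\sqrt{n\log(N/\delta)}\big).\]
\end{theorem}

One may take $\beta=k$ in general and $\beta=1$ for PCA. Next, define the \emph{path length} of a sequence of $k$-dimensional subspaces $\cU_1,\cU_2,\dots$ of $\R^d$ as $\sum_{t\ge2}(k-\dim(\cU_{t-1}\cap\cU_t))$. It counts the directions that are replaced. Write $P_\cU$ for the projection onto $\cU$.

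\begin{theorem}[Tracking]\label{thm:track}
Given $r\ge0$, the complex algorithm with a small Gaussian perturbation in each round satisfies, for every fixed sequence $\cU_1,\dots,\cU_n$ of path length at most $r$,
\[
\sum_t\ip{P_{\cU_t}}{A_t}-\E\sum_t\ip{\hat P_t}{A_t}=O\Big(\sqrt{(k+r)V\log(2nd)}\Big).
\]
Its time and memory are of the same order as those of Algorithm~\ref{alg}.
\end{theorem}

The perturbation plays the role of the fixed-share update \cite{hw}. Tracking is also what lets us pass to kernels. We keep a growing random set of landmarks, and compare with a subspace that moves as their span grows.

\begin{theorem}[Kernel PCA]\label{thm:kernel}
Let $n\ge\max\{k,2\}$ and $m=\lceil\sqrt{kn}\rceil$. There is a one-pass algorithm whose outputs are orthogonal projections on $\cH$ and which, on every sequence $x_1,\dots,x_n$, satisfies
\[\E\,\Reg=O(\sqrt{kn}\log n).\]
It stores $O(m)$ points and $O(km)$ numbers. Its amortized cost per point is $O(km\log n)$ kernel evaluations and $O(k^2m\log n)$ operations.
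\end{theorem}

\begin{corollary}[Excess risk]
If the points are i.i.d., the output of a uniformly random round has expected excess risk $O(\sqrt{k/n}\,\log n)$.
\end{corollary}

Indeed, $\hat P_t$ is independent of $x_t$, and $\E\,\Opt\ge n\max_P\ip PC$. Unlike the bound in \cite{ullah}, this one holds in expectation and uses kernel evaluations in place of random features.

Our results have two limitations. First, they concern the whole sequence of outputs and make no claim about the last iterate. Second, they do not cover an adversary who reacts to past outputs, as the methods of \cite{wk,carmon} do. Whether linear memory suffices against such an adversary is left open.

\paragraph{Regret decomposition:} Let $U$ be a real frame attaining $\Opt$, and set
\[
M(z)=(I+zA_n)\cdots(I+zA_1),\qquad f(z)=\det\big(U^\top M(z)U\big),\qquad G=\sum_t\tr(W_t^*A_tW_t).
\]
The polynomial $f$ has $f(0)=1$ and $f'(0)=\Opt$. By \eqref{eq:round},
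\[
\E\,\Reg=\underbrace{f'(0)-\E\frac{\log|f(z)|}{\re z}}_{\text{interpolation error}}+\underbrace{\E\Big[\frac{\log|f(z)|}{\re z}-G\Big]}_{\text{growth error}}.
\]

\paragraph{Bounding the growth error:} The volume of the iterate can grow only as fast as the algorithm gains, up to a second-order term. Moreover, a random frame grows almost as much as $U$ does. Both facts hold for each step size separately.

\begin{lemma}[Growth]\label{lem:growth}
For a frame $W$, a symmetric $A$ and $z\in\C$,
\[
\log\vol((I+zA)W)\le\min\Big\{\re z\cdot\tr(W^*AW)+\tfrac12|z|^2v(A),\ |z|\,b(A)\Big\}.
\]
\end{lemma}

\begin{lemma}[Random start]\label{lem:start}
Let $M$ be a fixed invertible matrix and $W_1$ a uniformly random frame, both over $\R$ or both over $\C$. Then $\log\vol(MW_1)\ge\log|\det U^\top MU|-Y$, where $Y\ge0$ and $\E Y\le\Lambda/2$.
\end{lemma}

\paragraph{Bounding the interpolation error:} The adversary can make $f$ vanish at any given nonzero step size. However, $I+iyA$ is unitary up to second order in $y$, so $f$ stays small on the imaginary axis. A function with a large derivative at zero must then be large on average over a semicircle.

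\begin{lemma}[Averaging]\label{lem:avg}
Let $f$ be entire, with $f(0)=1$ and $\log|f(iy)|\le Vy^2/2$ for real $y$. Let $z$ have the complex law. If a bounded measurable function $g$ and a constant $D$ satisfy
\[\re z\cdot g(z)\ge\log|f(z)|-D-\tfrac12\eta^2V\quad\text{almost surely,}\]
then
\[\re f'(0)-\E g(z)\le\frac{4D}{\pi\eta}+\frac{8\eta V}{3\pi}.\]
\end{lemma}

\appendix
\bigskip
\noindent Appendix~\ref{app:lemmas} proves the three lemmas, and Appendix~\ref{app:main} proves the main theorem and Proposition~\ref{prop:fixed}. Appendices~\ref{app:hp}, \ref{app:track} and \ref{app:kernel} prove the high-probability, tracking and kernel theorems. Appendix~\ref{app:aux} states the results we quote.

\section{Preliminaries and Structural Results}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The Gram matrix of $(I+zA)W$ is $I+2\re z\cdot W^*AW+|z|^2W^*A^2W$. The first bound follows from $\log\det X\le\tr(X-I)$ for $X\succeq0$ and from $\tr(W^*A^2W)\le v(A)$. For the second, the $i$th singular value of $I+zA$ is at most $1+|z|\sigma_i(A)$.
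\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Let $Q=\orth(M^*U)$ and $Y=-\log|\det Q^*W_1|\ge0$. Then
\[
\vol(MW_1)\ge|\det U^\top MW_1|=\vol(M^*U)\,e^{-Y}\ge|\det U^\top MU|\,e^{-Y}.
\]
Write $W_1=\orth(\Xi)$, so that $2Y=\log\det\Xi^*\Xi-\log|\det Q^*\Xi|^2$. Let $c=1$ over $\R$ and $c=2$ over $\C$, and give each real component of $\Xi$ variance one. By Gram--Schmidt, $\det\Xi^*\Xi$ is distributed as $\prod_{i=1}^k\chi^2_{c(d-k+i)}$, and $|\det Q^*\Xi|^2$ as $\prod_{i=1}^k\chi^2_{ci}$. The digamma bounds $\log\nu-2/\nu\le\E\log\chi^2_\nu\le\log\nu$ give
\[
2\E Y\le\sum_{i=1}^k\Big(\log\frac{d-k+i}{i}+\frac2i\Big)\le\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Apply Carleman's formula (Theorem~\ref{thm:carleman}) to $F(\zeta)=f(\eta\zeta)$:
\begin{align*}
\eta\re f'(0)&\le\frac2\pi\int_{-\pi/2}^{\pi/2}\Big(\eta\cos\varphi\cdot g(\eta e^{i\varphi})+D+\frac{\eta^2V}2\Big)\cos\varphi\,d\varphi+\frac{\eta^2V}\pi\int_0^1(1-y^2)\,dy\\
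&=\eta\,\E g(z)+\frac4\pi\Big(D+\frac{\eta^2V}2\Big)+\frac{2\eta^2V}{3\pi}.
\end{align*}
Divide by $\eta$.
\end{proof}

\section{Proof of the main Theorem}\label{app:main}

Orthonormalization acts on the right, so volumes telescope:
\[
\log\vol(M(z)W_1)=\sum_t\log\vol((I+zA_t)W_t).
\]
Use this first with $U$ in place of $W_1$. Since $|f(z)|\le\vol(M(z)U)$, Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:f}
\log|f(iy)|\le Vy^2/2\quad(y\in\R),\qquad\log|f(z)|\le B|z|\quad(z\in\C).
\end{equation}
Now fix $z$ with $M(z)$ invertible and use the random frame $W_1$. Lemmas~\ref{lem:growth} and~\ref{lem:start} give
\begin{equation}\label{eq:key}
\log|f(z)|-Y\le\min\big\{\re z\cdot G+\tfrac12|z|^2V,\ |z|B\big\},\qquad Y\ge0,\quad\E[Y\mid z]\le\Lambda/2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:f} and \eqref{eq:key}, Lemma~\ref{lem:avg} applies with $g(z)=\E[G\mid z]$ and $D=\Lambda/2$. Hence
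\[
\E\,\Reg=f'(0)-\E G\le\frac{2\Lambda}{\pi\eta}+\frac{8\eta V}{3\pi}.
\]
For the stated $\eta$, both terms equal $\frac4{\pi\sqrt3}\sqrt{\Lambda V}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We map the semicircle onto a real ray. Let $\omega(\zeta)=2\eta\zeta/(1+\zeta^2)$, so that
\[
\omega'(0)=2\eta,\qquad\omega(e^{i\varphi})=\frac\eta{\cos\varphi},\qquad\omega(iy)=\frac{2i\eta y}{1-y^2}.
\]
Inequality \eqref{eq:carleman} holds for the polynomial $(1+\zeta^2)^{\deg f}f(\omega(\zeta))$. It is an equality for $1+\zeta^2$, which has no zero in the open half-disc. Both sides are additive under products, so \eqref{eq:carleman} holds for $f\circ\omega$. Divide it by $2\eta$ and use both bounds in \eqref{eq:f}. With $z$ drawn from the real law, this gives
\[
\Opt\le\E\frac{\log|f(z)|}z+\frac2\pi\int_0^1\min\Big\{\frac{\eta V}{1-y^2},\frac By\Big\}\,dy.
\]
Split the integral at $y=1-\frac1{2n}$. Since $1-y^2\ge1-y$ and $B\le kn$, the integral is at most $\eta V\log2n+k$.

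Since $G\ge-B$, inequality \eqref{eq:key} gives
\[
\frac{\log|f(z)|}z\le G+\frac Yz+\min\{zV/2,\,2B\}.
\]
We have $\E[1/z]=2/(\pi\eta)$, so $\E[Y/z]\le\Lambda/(\pi\eta)$. Also $\cos\varphi\ge u:=1-2|\varphi|/\pi$, and $u$ is uniform on $(0,1)$. Splitting at $u=\frac1{2n}$,
\[
\E\min\{zV/2,2B\}\le\int_0^1\min\Big\{\frac{\eta V}{2u},2B\Big\}\,du\le\frac{\eta V}2\log2n+k.
\]
Altogether,
\[
\E\,\Reg\le\frac\Lambda{\pi\eta}+\Big(\frac12+\frac2\pi\Big)\eta V\log2n+2k.
\]
The stated $\eta$ gives the constant $\frac3\pi+\frac14<1.3$.
\end{proof}

\begin{remark}[Second-order bound]
Replace $I+zA_t$ by $e^{zA_t}$ and use the complex law with $\eta\le\frac12$. Then $|f(iy)|\le1$. With $x=\re z$, the inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\log\vol(e^{zA}W)\le x\tr(W^*AW)+2x^2\tr(W^*A^2W)$. Lemma~\ref{lem:avg}, which is also valid with $V=0$, yields
\[
\E\,\Reg\le\frac{2\Lambda}{\pi\eta}+2\eta\,\E\sum_t\ip{\hat P_t}{A_t^2}.
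\]
This is the usual second-order form of the bound for matrix exponential weights.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $L=\lceil2\pi/\eta\rceil\le7.3/\eta$. If $n<L$, the zero stream proves the claim, so assume $n\ge L$.

If a unit vector $x$ makes angle $\pi/4$ with $w$, then $I+\eta xx^\top$ turns $w$ by $\arctan\frac\eta{2+\eta}\ge\eta/4$. Shortening $x$ gives any smaller angle. Thus some $L$ updates have a product $T$ that maps $e_1$ to a multiple of $e_2$, and $\|T\|\le(1+\eta)^L$.

Let $s=\lfloor(n-L)/2\rfloor$. The stream consists of $s$ copies of $e_1$, these $L$ vectors, $s$ more copies of $e_1$, and a zero vector if needed. Then $\Opt\ge2s$. Because $T_{11}=0$, the full product satisfies $\|M(\eta)\|\le(1+\eta)^s\|T\|_F\le\sqrt2(1+\eta)^{s+L}$.

No update shortens the unnormalized iterate. A round with input $e_1$ and gain $g\in[0,1]$ multiplies its squared norm by $1+((1+\eta)^2-1)g\ge(1+\eta)^{2g}$. These $2s$ rounds therefore gain at most $s+L+1/\eta$, and the others gain at most $L$. The regret is at least $s-2L-1/\eta\ge n/2-20/\eta$.
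\end{proof}

\section{The high-probability bound}\label{app:hp}

Let $\eta=\sqrt{\Lambda/V}$, $R=8\Lambda/\eta=8\sqrt{\Lambda V}$ and $\ell=\lceil\log_2(2\sqrt{kn}+8)\rceil$.

\begin{lemma}\label{lem:area}
Let $z$ be uniform on $\{\eta/2\le|z|\le\eta,\ \re z>0\}$, and let $W_1$ be an independent uniformly random complex frame. Then $G\ge\Opt-R$ with probability at least $1/(6(\ell+1)^2)$.
\end{lemma}

\begin{proof}
Set $F(z)=f(z)\exp(-(\Opt-R)z+Vz^2/2)$ and $h=\log|F|$. Then $F(0)=1$ and $F'(0)=R$. By \eqref{eq:f}, $h\le0$ on the imaginary axis.

Call $z$ in the half-annulus \emph{good} if $h(z)>2\Lambda$. Since $\eta^2V=\Lambda$, a good $z$ has $\log|f(z)|>(\Opt-R)\re z+3\Lambda/2$. Given $z$, Markov's inequality gives $Y\le\Lambda$ with probability at least $1/2$. If $z$ is good and $Y\le\Lambda$, then \eqref{eq:key} gives $G>\Opt-R$. It remains to bound from below the area $a$ of the good set.

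Let $u=\max\{h-2\Lambda,0\}$ on the right half-plane and $u=0$ elsewhere. This function is continuous and vanishes near the imaginary axis, so it is subharmonic on $\C$. Hence $\mu(r)=\max_{|z|=r}u(z)$ is nondecreasing.

Applying \eqref{eq:carleman} to $F(r\zeta)$ shows that $h\ge\pi rR/4$ somewhere on the right semicircle of radius $r$. Thus $\mu(\eta/2)\ge(\pi-2)\Lambda\ge\Lambda$. On the other hand, $|\Opt|\le B$ and $B\eta\le\sqrt{kn\Lambda}$, so \eqref{eq:f} gives
\[
\mu(\eta)\le2B\eta+R\eta+\Lambda/2-2\Lambda<2^\ell\Lambda.
\]
Let $s=\eta/(2\ell+2)$ and $r_j=\eta/2+js$. For $1\le j\le\ell$, apply the sub-mean-value inequality to a disc of radius $s$ centered at a maximizer of $u$ on $|z|=r_j$. The disc lies in the annulus, so
\[
\mu(r_j)\le\frac a{\pi s^2}\,\mu(r_{j+1}).
\]
If $a\le\pi s^2/2$, then $\Lambda\le\mu(r_1)\le2^{-\ell}\mu(\eta)<\Lambda$, which is impossible. The half-annulus has area $3\pi\eta^2/8$, so $z$ is good with probability at least $1/(3(\ell+1)^2)$.
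\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Run $N=\lceil6(\ell+1)^2\log(2/\delta)\rceil$ independent copies initialized as in Lemma~\ref{lem:area}. With probability at least $1-\delta/2$, one of them has $G\ge\Opt-R$. Treat the copies as experts with gains $\tr(W_t^*A_tW_t)\in[-\beta,\beta]$. In each round, sample a copy by exponential weights and round its frame.

Condition on all the copies. By Theorem~\ref{thm:hedge} and \eqref{eq:round}, the expected total gain is at least that of the best copy minus $\beta\sqrt{2n\log N}$. The realized gains are conditionally independent and lie in $[-\beta,\beta]$. By Hoeffding's inequality, their sum falls below its mean by more than $\beta\sqrt{2n\log(2/\delta)}$ with probability at most $\delta/2$.
\end{proof}

\section{Tracking a moving subspace}\label{app:track}

The first lemma says that, for a log-determinant, small Gaussian noise does almost as well as any chosen correction of low rank.

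\begin{lemma}\label{lem:noise}
Fix $L\in\C^{k\times d}$ and $X,\Delta\in\C^{d\times k}$, where $\Delta$ has rank at most $r$ and $\|\Delta\|_F\le2\sqrt k$. Let $N$ have i.i.d.\ centered complex Gaussian columns with covariance at least $\sigma^2I$. Then
\[
\E\log|\det L(X+N)|\ge\log|\det L(X+\Delta)|-r\log(1+4\sqrt k/\sigma).
\]
\end{lemma}

\begin{proof}
Let $\alpha=\sigma/(2\sqrt k)$ and let $\xi$ be a complex Gaussian scalar with $\E|\xi|^2=1$. The covariance of $\alpha\xi\Delta$ is at most $\sigma^2I$. So $N$ has the law of $\alpha\xi\Delta+N'$, where $N'$ is an independent complex Gaussian matrix. The law of $N'$ is invariant under multiplication by $e^{i\theta}$, and the log-modulus of a polynomial is subharmonic. Averaging over $\theta$ gives
\[
\E\log|\det L(X+N)|\ge\E\log|q(\alpha\xi)|,\qquad q(w)=\det L(X+w\Delta).
\]
The polynomial $q$ has degree at most $r$, and we may assume it is nonzero. For each root $a$, the mean of $\log|w-a|$ over $|w|=s$ is
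\[
\log\max\{s,|a|\}\ge\log|1-a|-\log(1+1/s).
\]
Hence $\E\log|q(\alpha\xi)|\ge\log|q(1)|-r\,\E\log(1+1/(\alpha|\xi|))$. Jensen's inequality and $\E|\xi|^{-1}=\sqrt\pi<2$ finish the proof.
\end{proof}

We state the next result for a general recursion, because the kernel algorithm also needs it. For $j=1,\dots,p$, let $M_j(z)$ be a fixed $d\times d$ matrix polynomial with real coefficients such that
\begin{equation}\label{eq:M}
M_j(0)=I,\qquad\vol(M_j(iy)X)\le e^{V_jy^2/2}\vol(X)\quad\text{for all }y\in\R,\ X\in\C^{d\times k}.
\end{equation}
Let $z$ have the complex law. Let $N_1,\dots,N_p$ be noise matrices as in Lemma~\ref{lem:noise}, independent of each other and of $z$. Starting from a fixed real frame $X_0$, suppose that
\begin{equation}\label{eq:rec}
X_j=M_j(z)\orth(X_{j-1}+N_j)\,T_j,\qquad\|X_j\|\le1,\qquad-\log|\det T_j|\le\re z\cdot g_j+\tfrac12\eta^2V_j.
\end{equation}
Here the $k\times k$ matrix $T_j$ and the bounded real number $g_j$ are functions of $z,N_1,\dots,N_j$.

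\begin{prop}\label{prop:rec}
Assume \eqref{eq:M} and \eqref{eq:rec}, with $\sum_jV_j\le V$. For fixed subspaces $\cU_1,\dots,\cU_p$ of path length at most $r$,
\[
\sum_j\ip{P_{\cU_j}}{M_j'(0)}-\E\sum_jg_j\le\frac{4D}{\pi\eta}+\frac{8\eta V}{3\pi},
\]
where $D=(k+r)\log(1+4\sqrt k/\sigma)+k\sum_j\E\|N_j\|_F$.
\end{prop}

\begin{proof}
Let $\cU_0$ be the range of $U_0=X_0$, and let $r_j=k-\dim(\cU_{j-1}\cap\cU_j)$. Then $\sum_jr_j\le k+r$. Extend an orthonormal basis of $\cU_{j-1}\cap\cU_j$ to each of the two subspaces, and match the remaining vectors one at a time by reflections. This gives an orthogonal $H_j$ with $H_j\cU_{j-1}=\cU_j$ and $\operatorname{rank}(H_j-I)\le r_j$. Define
\[
U_j=H_jU_{j-1},\qquad L_p=U_p^\top,\qquad L_{j-1}=L_jM_j(z)H_j,\qquad f(z)=\det(L_0U_0).
\]
At $z=0$ we have $L_j=U_j^\top$. So $f(0)=1$ and $f'(0)=\sum_j\tr(U_j^\top M_j'(0)U_j)$. By \eqref{eq:M}, $\log|f(iy)|\le Vy^2/2$.

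Fix $z$ with $f(z)\ne0$, so that the $L_j$ are deterministic. Let $\Psi_j=\log|\det L_jX_j|$. Then $\Psi_0=\log|f(z)|$ and $\Psi_p\le0$. Since $\log\vol(X_{j-1}+N_j)\le k\|N_j\|_F$, the recursion gives
\[
\Psi_j\ge\log|\det L_jM_j(z)(X_{j-1}+N_j)|-k\|N_j\|_F-\re z\cdot g_j-\tfrac12\eta^2V_j.
\]
Condition on $N_1,\dots,N_{j-1}$ and apply Lemma~\ref{lem:noise} with $\Delta=(H_j-I)X_{j-1}$. The first term on the right has conditional mean at least $\Psi_{j-1}-r_j\log(1+4\sqrt k/\sigma)$. Taking expectations and summing over $j$,
\[
\re z\cdot\E\Big[\sum_jg_j\,\Big|\,z\Big]\ge\log|f(z)|-D-\tfrac12\eta^2V.
\]
Now apply Lemma~\ref{lem:avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Let $N_t$ have i.i.d.\ complex Gaussian entries of variance $\sigma^2$, where $\sigma=1/(nd^2)$. In round $t$, the algorithm sets $W_t=\orth(X_{t-1}+N_t)$, outputs $\mathrm{Round}(W_t)$, and sets $X_t=\orth((I+zA_t)W_t)$.

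By Lemma~\ref{lem:growth}, conditions \eqref{eq:M} and \eqref{eq:rec} hold with $M_t(z)=I+zA_t$, $V_t=v(A_t)$ and $g_t=\tr(W_t^*A_tW_t)$. Since $k\sum_t\E\|N_t\|_F\le kn\sigma\sqrt{dk}\le1$, we have $D=O((k+r)\log(2nd))$. Take $\eta=\sqrt{(k+r)\log(2nd)/V}$ in Proposition~\ref{prop:rec}.
\end{proof}

\section{Kernel PCA}\label{app:kernel}

We first describe the algorithm with exact projections and bound its regret. We then implement it within the stated resources. All vectors involved lie in a finite-dimensional space, so the preceding results apply.

\subsection{The algorithm}

Let $\tau=\lceil n/m\rceil$. Pad the stream with zero vectors to length $m\tau\le2n$, and cut it into $m$ blocks of length $\tau$. From each block $j$, independently choose a uniformly random landmark index $s_j$.

We work in $\cK=\cH\oplus\R^m\oplus\R^m$. Let $(e_j)$ and $(e_j')$ be the standard bases of the last two summands. Put $\psi_j=\phi_{s_j}+e_j$, and let $q_1,\dots,q_m$ be the Gram--Schmidt orthonormalization of $\psi_1,\dots,\psi_m$. Let $\Pi_j$ be the projection onto the span of $q_1,\dots,q_j$. Define isometries from $\R^m$ to $\cK$ by their columns:
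\[
Q=(q_1,\dots,q_m),\qquad J_j=(q_1,\dots,q_{j-1},e_j',\dots,e_m').
\]
The vectors $e_j$ keep the landmarks well conditioned. The vectors $e'_j$ stand in for landmarks that have not yet arrived.

The range of $J_j$ also has the basis $\cB_j=(\psi_1,\dots,\psi_{j-1},e_j',\dots,e_m')$. Write $\cB_j=J_j\Gamma_j$. Then $\Gamma_j^\top\Gamma_j=(K_{j-1}+I)\oplus I$, where $K_{j-1}$ is the kernel matrix of the first $j-1$ landmarks. So the singular values of $\Gamma_j$ are at least $1$, and $\|\Gamma_j\|_F^2\le2m$. Let $\sigma=n^{-3}$ and $N_j=\sigma\Gamma_j\Xi_j$, where $\Xi_j\in\C^{m\times k}$ has i.i.d.\ complex Gaussian entries of variance one.

Draw $z$ from the complex law with $\eta=\sqrt{k/n}\,\log n$, and fix a real frame $X_0\in\R^{m\times k}$. Block $j$ is processed as follows.
\begin{enumerate}
\item Set $W\gets J_j\orth(X_{j-1}+N_j)$.
\item For each $t$ in the block, let $\mathcal S\subset\cK$ be the range of $\mathrm{Round}(W)$, and output the projection onto the subspace $P_\cH\mathcal S$ of $\cH$. Then read $x_t$ and set $W\gets\orth((I+z\,\phi_t\otimes\phi_t)W)$.
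\item Set $X_j\gets J_j^*W$.
\end{enumerate}
Only landmarks from earlier blocks are used. For $\phi\in\cH$ and a unit vector $w\in\mathcal S$, we have $\ip w\phi=\ip{P_\cH w}\phi\le\|P_{P_\cH\mathcal S}\phi\|$. So passing from $\mathcal S$ to $P_\cH\mathcal S$ does not lower the gain.

Condition on the landmarks. Let $O_j(z)$ be the ordered product of the operators $I+z\,\phi_t\otimes\phi_t$ over block $j$. Let $g_j$ be the sum of $\|W^*\phi_t\|^2$ over the block, with $W$ taken before each update. At the end of step 2, $W$ is a frame of the form $O_j(z)J_j\orth(X_{j-1}+N_j)T_j$. By Lemma~\ref{lem:growth}, conditions \eqref{eq:M} and \eqref{eq:rec} hold with
\[
M_j(z)=J_j^*O_j(z)J_j,\qquad V_j=\tau.
\]
Moreover, $M_j'(0)$ is the sum of $y_ty_t^\top$ over the block, where $y_t=J_j^*\phi_t=Q^*\Pi_{j-1}\phi_t$. Finally, $k\sum_j\E\|N_j\|_F\le km\sigma\sqrt{2mk}\le\sqrt2$.

Let $j(t)$ be the block containing $t$. Suppose that $\cU_1,\dots,\cU_m\subset\R^m$ are determined by the stream and the landmarks, and have path length at most $k\log_2(n+1)$. Proposition~\ref{prop:rec} applies with $D=O(k\log^2n)$ and $V=2n$, and gives
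\begin{equation}\label{eq:kreg}
\E\sum_t\ip{\hat P_t}{\phi_t\otimes\phi_t}\ge\E\sum_t\|P_{\cU_{j(t)}}y_t\|^2-O(\sqrt{kn}\log n).
\end{equation}

\subsection{A slowly moving comparator}

\begin{lemma}\label{lem:comp}
There are such subspaces with
\[\E\sum_t\|P_{\cU_{j(t)}}y_t\|^2\ge\Opt-1-4k\tau\log(n+1).\]
\end{lemma}

\begin{proof}
Let $U:\R^k\to\cH$ be an optimal frame and let $\epsilon=1/n$. Put
\[
E_j=U^*(I-\Pi_j)U+\epsilon I,\qquad\rho_t=U^*(I-\Pi_{j(t)-1})\phi_t.
\]

\emph{The residuals are small.} The vector $e_j$ is orthogonal to $\cH$ and to $\psi_1,\dots,\psi_{j-1}$. Hence $U^*q_j=\rho_{s_j}/\|(I-\Pi_{j-1})\psi_j\|$. As $\|\psi_j\|^2\le2$, we get $E_{j-1}-E_j\succeq\frac12\rho_{s_j}\rho_{s_j}^\top$. Concavity of $\log\det$ gives
\[
\log\det E_{j-1}-\log\det E_j\ge\tfrac12\rho_{s_j}^\top E_{j-1}^{-1}\rho_{s_j}.
\]
Given the earlier landmarks, $s_j$ is uniform on its block. Taking expectations and telescoping,
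\begin{equation}\label{eq:res}
\E\sum_t\rho_t^\top E_{j(t)-1}^{-1}\rho_t\le2k\tau\log(n+1).
\end{equation}

\emph{Construction of the subspaces.} We build orthogonal projections $R_m\preceq\dots\preceq R_1$ on $\cK$ such that
\begin{equation}\label{eq:R}
I-\Pi_m\preceq R_j\preceq I-\Pi_{j-1},\qquad E_{j-1}\preceq2\Theta_j,\quad\text{where }\Theta_j=U^*R_jU+\epsilon I.
\end{equation}
Start with $R=I-\Pi_m$, write $\Theta=U^*RU+\epsilon I$, and go through $j=m,\dots,1$. While some $a\in\R^k$ has $a^\top E_{j-1}a>2a^\top\Theta a$, add the nonzero vector $(I-\Pi_{j-1}-R)Ua$ to the range of $R$. When no such $a$ remains, set $R_j=R$.

An addition increases $\Theta$ in the semidefinite order and raises $a^\top\Theta a$ to $a^\top E_{j-1}a$. It therefore at least doubles $\det\Theta$. Since $\epsilon^k\le\det\Theta\le(1+\epsilon)^k$, there are at most $k\log_2(n+1)$ additions in total.

Let $Z_j=Q^*(I-R_j)U$, and let $\cU_1$ be a $k$-dimensional subspace containing the range of $Z_1$. For $j\ge2$, choose a $k$-dimensional $\cU_j$ that contains the range of $Z_j$ and lies in $\cU_{j-1}+\operatorname{range}(Z_j-Z_{j-1})$. Then $k-\dim(\cU_{j-1}\cap\cU_j)\le\operatorname{rank}(R_{j-1}-R_j)$, so the path length is at most $k\log_2(n+1)$.

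\emph{Their gain.} Let $j=j(t)$. By \eqref{eq:R},
\[
U^*\phi_t=Z_j^\top P_{\cU_j}y_t+\rho_t,\qquad Z_j^\top Z_j+\Theta_j=(1+\epsilon)I.
\]
The second identity says that the block matrix $(Z_j^\top,\ \Theta_j^{1/2})$ has norm $\sqrt{1+\epsilon}$. Applying it to the vector $(P_{\cU_j}y_t,\ \Theta_j^{-1/2}\rho_t)$ gives
\[
\frac{\|U^*\phi_t\|^2}{1+\epsilon}\le\|P_{\cU_j}y_t\|^2+\rho_t^\top\Theta_j^{-1}\rho_t\le\|P_{\cU_j}y_t\|^2+2\rho_t^\top E_{j-1}^{-1}\rho_t.
\]
Sum over $t$ and use \eqref{eq:res}. Since $\Opt\le n$, we have $\Opt/(1+\epsilon)\ge\Opt-1$.
\end{proof}

Since $k\tau=O(\sqrt{kn})$, Lemma~\ref{lem:comp} and \eqref{eq:kreg} give $\E\,\Reg=O(\sqrt{kn}\log n)$.

\subsection{Space and computational complexity}

We store the landmarks and the points of the current block, which are at most $2m$ points. The frame $W$ is stored through its coefficients on $\cB_j$ and on the vectors $\phi_t$ of the block. We never store $K_{j-1}$. Its rows are recomputed when needed.

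\paragraph{Steps 1 and 2.} Adding the noise amounts to adding $\sigma\Xi_j$ to the coefficients of $J_jX_{j-1}$ in $\cB_j$. We then compute the Gram matrix of the $2k$ real and imaginary parts of the columns, and that of their $\cH$-components. This takes $O(m^2)$ kernel evaluations and $O(km^2)$ operations.

These two matrices suffice to orthonormalize, to round, and to produce an orthonormal basis of the output subspace. In each round, $W^*\phi_t$ takes $O(m)$ kernel evaluations. The new columns are linear combinations of the old ones and $\phi_t$, so the coefficients and both Gram matrices are updated in $O(k^2m)$ operations.

\paragraph{Step 3.} For $j<m$ we need the coefficients of $J_{j+1}J_j^*W$ in $\cB_{j+1}$. To get them, project $W$ onto the span of $\cB_j$ and replace $e_j'$ by $q_j$. The projection requires $2k$ real linear systems with matrix $K_{j-1}+I$, and $q_j$ requires one more. The right-hand sides have norm $O(\sqrt m)$, and forming them takes $O(m^2)$ kernel evaluations and $O(km^2)$ operations. The normalizer of $q_j$ is at least $1$. Hence small errors in the solutions are amplified by at most a fixed power of $n$.

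The matrix $K_{j-1}+I$ has least eigenvalue at least $1$ and trace at most $2m$. Run coordinate descent on all the systems with a common sequence of rows. By Theorem~\ref{thm:cd} and Markov's inequality, $O(m\log n)$ iterations give the coefficient matrix to Frobenius error $n^{-6}$, except with probability $n^{-3}$. This takes $O(m^2\log n)$ kernel evaluations, $O(km^2\log n)$ operations and $O(km)$ memory.

\paragraph{Effect of the errors.} The next operation adds $\sigma\Xi_{j+1}$ to these coefficients. Shifting this Gaussian by at most $n^{-6}$ changes its law by at most $n^{-6}/\sigma=n^{-3}$ in total variation. So the implemented and exact algorithms can be coupled to agree throughout, except with probability $2mn^{-3}$. The total gain lies in $[0,n]$, so the expected regret changes by at most $1$.

There are $m$ blocks, and $m^2=O(kn)$. Dividing the total cost by $n$ gives the amortized bounds, and completes the proof of Theorem~\ref{thm:kernel}.\qed

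\section{Auxiliary Results}\label{app:aux}

\begin{theorem}[Carleman's formula; {\cite[Section 1.2]{boas}}, rotated to the right half-plane]\label{thm:carleman}
Let $F$ be entire with $F(0)=1$. Then
\begin{equation}\label{eq:carleman}
\re F'(0)\le\frac2\pi\int_{-\pi/2}^{\pi/2}\log|F(e^{i\varphi})|\cos\varphi\,d\varphi+\frac1\pi\int_0^1\Big(\frac1{y^2}-1\Big)\log|F(iy)F(-iy)|\,dy.
\end{equation}
The right side exceeds the left by exactly $2\sum_\zeta\re(\zeta^{-1}-\zeta)$. The sum runs over the zeros of $F$ in $\{|\zeta|<1,\ \re\zeta>0\}$, counted with multiplicity, and each of its terms is positive.
\end{theorem}

\begin{theorem}[Exponential weights; {\cite[Theorem 2.2]{cbl}}]\label{thm:hedge}
Given $N$ experts with gains in $[-\beta,\beta]$ over $n$ rounds, suitably tuned exponential weights have a total weighted gain at least that of the best expert minus $\beta\sqrt{2n\log N}$.
\end{theorem}

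\begin{theorem}[Randomized coordinate descent; \cite{ll}]\label{thm:cd}
Let $S$ be positive definite and $Sx^\star=c$. Start from $x_0=0$. In each iteration, choose $i$ with probability $S_{ii}/\tr S$ and add $(c-Sx)_i/S_{ii}$ to the $i$th coordinate of $x$. With $\|x\|_S^2=x^\top Sx$, the iterate after $s$ steps satisfies
\[
\E\|x_s-x^\star\|_S^2\le\Big(1-\frac{\lambda_{\min}(S)}{\tr S}\Big)^s\|x^\star\|_S^2.
\]
\end{theorem}

\end{document}
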